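\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\abs}[1]{|#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Survivors of Optimal Elimination in Minimum-Drift Envelope Extraction under i.i.d. Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many paths stay alive when a time series is split into two envelopes of minimum $L_1$ drift by the algorithm of Gokcesu and Gokcesu. For $T$ i.i.d. samples, the known bound on the expected number of survivors is about $2\log T$, whatever the distribution. We give a formula that is correct up to universal constants for every continuous distribution and every $T$. The expected number is bounded if and only if the noise has a finite mean. For Cauchy noise, it is asymptotic to $2\sqrt{\log T}$. The proofs rest on an analysis of the drift that splitting removes. For Cauchy noise and $k$ channels, the removed drift is asymptotic to $(4/\pi)c_kT\sqrt{\log T}$, where $c_1=0$ and $c_k(c_k-c_{k-1})=1$. In particular, the gains of three and two channels are asymptotically in the golden ratio.
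\end{abstract}

\section{Introduction}

\subsection{Minimum-Drift Envelopes}
Gokcesu and Gokcesu \cite{gg} define the upper and lower envelopes of a time series by distributing its samples between two subsequences with the least total $L_1$ drift. Their Viterbi-like algorithm stores one class of paths for each possible time of the last switch between the envelopes. An elimination rule discards the dominated classes, and the work per sample is proportional to the number of survivors.

To count the survivors, \cite{gg} uses one consequence of the rule: a class dies once the signal crosses its level. On continuous i.i.d. input, this test leaves $\sum_{n=1}^{T-1}2/(n+1)\sim2\log T$ classes on average. The test only sees the ranks of the samples, whereas the rule also sees their distances. We therefore ask how many classes survive the rule itself.

\subsection{Pruning in Dynamic Programming}
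Exact elimination is also used in changepoint detection, under the name of functional pruning \cite{rigaill,maidstone}. For the detector in \cite{romano}, the candidates are vertices of the convex hull of a random walk, and their expected number is logarithmic. That count comes from a distribution-free identity. Our count turns out to depend on the tails of the noise.

\subsection{Server Problems}
Minimum-drift splitting into $k$ subsequences is the offline $k$-server problem \cite{mms} on the line with free initial positions. Exact algorithms are given in \cite{ckpv,rss}. In this language, the survivors form the support of the two-server work function \cite{kp}, apart from one class for the free start.

For i.i.d. requests in a finite metric space, Kumar, Levin, Naor and Panigrahi \cite{klnp} and, independently, Christou \cite{christou} determine the expected offline cost within a factor $O(\log k)$. What we need is the difference between the costs of one and two servers. For Cauchy noise, it is of lower order than either cost, so multiplicative estimates of the costs do not determine it.

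\subsection{Last-Passage Percolation}
We express this difference as the maximum weight of a family of time intervals. The closest model is the long-range last-passage percolation of Foss, Martin and Schmidt \cite{fms}, which has one path and independent edge weights. They show that growth is linear exactly when the weights have a finite second moment. Their scaling results exclude the tail index $2$ \cite[Remark~2.4]{fms}. Our weights are dependent, we need several paths, and Cauchy noise leads to precisely this index.

On the lattice, Ganguly, Ginsburg and Nam \cite{ggn} obtain logarithmic corrections at the critical index by accumulating gains over many scales. Baslingker, Spivak and Vir\'ag \cite{bsv} determine the growth rate up to universal constants. Our lower bound on the gain shares the scale-by-scale idea of these works. To get exact constants, we differentiate a growth rate with respect to a perturbation of the weights, a device that goes back to \cite{hw}, and obtain an asymptotically closed differential equation.

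\subsection{Contributions and Organization}
We show that a peak of height $u$ keeps its class alive for a time of order $\ell(u)$, where $\ell$ is an explicit function of the noise distribution. This gives the order of the expected number of survivors for every continuous distribution. In particular, the $O(\log T)$ bound of \cite{gg} improves to $O(1)$ exactly when the mean is finite. For a class of critical distributions, which includes the Cauchy, we find the exact asymptotics of both the survivor count and the drift removed by $k$ channels.

Section~\ref{sec:formulation} defines the survivors and the function $\ell$. Section~\ref{sec:method} reduces survival to the gain of splitting and estimates this gain. Section~\ref{sec:analysis} counts the survivors, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
Let $\{x_t\}_{t=1}^T$ be distinct real numbers. The drift of a sequence is the sum of the distances between its consecutive terms. Let $L_k(T)$ be the least total drift of a partition of $\{x_t\}_{t=1}^T$ into at most $k$ subsequences (channels). Thus, $L_1(T)$ is the drift of the input and $L_2(T)$ is that of the optimal envelopes.

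The recursion of \cite{gg} can be written as $M_0=0$ and
\begin{align}
M_t&=f_t(x_{t+1})-\abs{x_{t+1}-x_t},\label{eq:M}\\
f_t(y)&=\min\Big\{0,\min_{1\le s<t}\big(M_s+\abs{y-x_s}\big)\Big\}.\label{eq:f}
\end{align}
Class $t\ge1$ consists of the splits whose last switch is between $x_t$ and $x_{t+1}$, and $M_t$ is their best drift minus the drift of the input. Class $0$ has no switch and is always kept. The elimination rule \cite[Lemma~2]{gg} leaves the following classes.

\begin{definition}
A class $\tau\in\{1,\ldots,T-1\}$ survives at time $T$ if
\begin{align*}
M_\tau<M_s+\abs{x_s-x_\tau}
\end{align*}
for every $s\in\{1,\ldots,T-1\}$ other than $\tau$. The number of such classes is $S_T$.
\end{definition}

By the triangle inequality, elimination of one class by another is a strict partial order. Hence, $S_T\ge1$ for $T\ge2$, and applying the rule after each sample leaves the same set. Evaluating \eqref{eq:M} over the survivors and comparing them with the new class takes $\Theta(1+S_t)$ operations.

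In all probabilistic statements, the $x_t$ are i.i.d. with a continuous distribution function. The problem is translation invariant, so we take $0$ to be a median. For $u>0$, define
\begin{align}
G(u)&=\Prob(\abs{x_1}>u),\nonumber\\
q(u)&=\Prob(x_1>u)^2+\Prob(x_1<-u)^2,\nonumber\\
\sigma(u)^2&=8\int_0^u s\,q(s)\,ds,\qquad \ell(u)=\frac{2u}{\sigma(u)}.\label{eq:sigma}
\end{align}
Our formula for the number of survivors is
\begin{align}
H_T=\E\min\{T,\ell(\abs{x_1})\}.\label{eq:H}
\end{align}

The ratio $\sigma(u)^2/u^2=8\int_0^1s\,q(us)\,ds$ is positive, nonincreasing and tends to $0$. It lies between $4q(u)\ge2G(u)^2$ and $2$. Therefore, $\ell$ is continuous, nondecreasing and unbounded, and
\begin{align}
\ell(u)\ge\sqrt2,\quad \ell(u)G(u)\le\sqrt2,\quad \ell(\eta u)\ge\eta\,\ell(u)\label{eq:ell}
\end{align}
for $0<\eta\le1$. The last inequality holds because $\sigma$ is nondecreasing.

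\begin{definition}
The noise is critical if $\sigma(u)\to\infty$ and $uG(u)=o(\sigma(u))$ as $u\to\infty$.
\end{definition}

For example, any noise with $G(u)=\Theta(1/u)$ is critical, since then $\sigma(u)=\Theta(\sqrt{\log u})$. All logarithms are natural.

\section{Methodology}\label{sec:method}

\subsection{Splitting Gain}
A link is a pair of times $(i,j)$ with $i<j$. Its span is the integer interval $[i,j]$, and it passes over the times $i<t<j$. Its weight is
\begin{align*}
w(i,j)=\abs{x_i}+\abs{x_j}-\abs{x_i-x_j},
\end{align*}
which equals $2\min\{\abs{x_i},\abs{x_j}\}$ if $x_ix_j>0$, and $0$ otherwise.

\begin{definition}
A $k$-system on an integer interval $I$ is a set of links with ends in $I$ such that each time is the left end of at most one link, is the right end of at most one link, and is passed over by at most $k-1$ links. The gain on $I$ is
\begin{align*}
W_k(I)=\max_{\cA}\sum_{(i,j)\in\cA}w(i,j)-\sum_{t:\,t,t+1\in I}w(t,t+1),
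\end{align*}
where $\cA$ ranges over the $k$-systems on $I$.
\end{definition}

We write $W_k(n)$ for $W_k([1,n])$. A superscript $u$ means that the samples are first clipped to $[-u,u]$, so $w^u=\min\{w,2u\}$ and $W_k^\infty=W_k$. Note that
\begin{align*}
0=W_1^u(I)\le W_2^u(I)\le\cdots\le2u\abs{I}.
\end{align*}

\begin{lemma}\label{lem:pad}
Suppose that each subsequence is padded with a zero at both ends. Then, $W_k(I)$ is the padded drift of $\{x_t\}_{t\in I}$ minus the least padded drift of a partition into at most $k$ subsequences. In particular,
\begin{align}
\abs{L_1(T)-L_k(T)-W_k(T)}\le2k\max_{t\le T}\abs{x_t}.\label{eq:pad}
\end{align}
\begin{proof}
The padded drift of a partition is $2\sum_{t\in I}\abs{x_t}$ minus the weight of the links between consecutive terms of its subsequences. These links form a $k$-system.

Conversely, a $k$-system partitions $I$ into paths, singletons included, and each time lies in the spans of at most $k$ paths. Color the paths greedily, in order of their starting times, with $k$ colors so that equally colored spans are disjoint. Joining the paths of each color only adds links of nonnegative weight. This proves the first claim.

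Padding adds between $0$ and $2k\max_t\abs{x_t}$ to the drift of any partition, which gives \eqref{eq:pad}.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:basic}
Let $I,J$ be adjacent intervals and $0<u\le v\le\infty$.
\begin{itemize}
\item[(a)] $0\le W_k^u(I\cup J)-W_k^u(I)-W_k^u(J)\le2ku$.
\item[(b)] Moving one sample by $h$ changes $W_k(I)$ by at most $8\abs h$.
\item[(c)] $W_k^u(I)\le W_k^v(I)$.
\end{itemize}
\begin{proof}
(a) Systems on $I$ and $J$, together with the link joining their adjacent ends, form a system on $I\cup J$. In the other direction, a $k$-system has at most $k$ links between $I$ and $J$.

(b) A sample enters at most two terms of each sum in the definition of $W_k$. Each term changes by at most $2\abs h$.

(c) Let $u<\infty$ and take an optimal system at level $u$. Suppose that it omits a link $(t,t+1)$ with $w(t,t+1)>2u$. Insert this link, and delete the links $(i,t+1)$ and $(t,j)$ if they are present. If both are present, also insert $(i,j)$. This passes over no time more often than before. The weight does not decrease, because $w^u(t,t+1)=2u$ and
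\begin{align*}
w^u(i,j)\ge\min\{w^u(i,t+1),w^u(t,j)\}.
\end{align*}
No link between adjacent times is deleted. After repeating this step, every omitted link $(t,t+1)$ has $w^v=w^u$. The value of the resulting system cannot decrease when $u$ is raised to $v$.
\end{proof}
\end{lemma}

\subsection{Survival Criterion}
An envelope that waits at a peak $x_\tau$ could instead move to $0$, take part in splitting the later samples, and return. The trip costs $2\abs{x_\tau}$. Up to a boundary term, comparing this cost with the gain decides survival, whatever the earlier history is.

\begin{lemma}\label{lem:survive}
Let $1\le\tau<T$ and $W=W_2([\tau+1,T])$. Let $R$ be the largest $\abs{x_t}$ with $\max\{1,\tau-1\}\le t\le T$ and $t\ne\tau$.
\begin{itemize}
\item[(a)] If $W>2\abs{x_\tau}$, class $\tau$ does not survive at time $T$.
\item[(b)] If $W+6R<2\abs{x_\tau}$, class $\tau$ survives at time $T$.
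\end{itemize}
\begin{proof}
A partition of $[\tau+1,T]$ into two nonempty subsequences is described by its switching times $\mathbf t=(t_1<\cdots<t_m)$ in $[\tau+1,T-1]$. Put
\begin{align*}
g(\mathbf t)=\sum_{r=1}^m\abs{x_{t_r+1}-x_{t_r}}-\sum_{r=2}^m\abs{x_{t_r+1}-x_{t_{r-1}}}.
\end{align*}
By Lemma~\ref{lem:pad},
\begin{align}
W=\max\Big\{0,\max_{\mathbf t}\big(g(\mathbf t)-\abs{x_{t_1+1}}-\abs{x_{t_m}}\big)\Big\}.\label{eq:cuts}
\end{align}

(a) Take a maximizer $\mathbf t$ in \eqref{eq:cuts}. Iterating \eqref{eq:M} along $\tau,t_1,\ldots,t_m$ gives $M_{t_m}\le M_\tau+\abs{x_{t_1+1}-x_\tau}-g(\mathbf t)$. Hence,
\begin{align*}
M_{t_m}+\abs{x_{t_m}-x_\tau}\le M_\tau+2\abs{x_\tau}-W<M_\tau.
\end{align*}

(b) Each $f_t$ is $1$-Lipschitz, and \eqref{eq:M}--\eqref{eq:f} imply
\begin{align}
f_{t+1}(x_{t+1})=M_t+\abs{x_{t+1}-x_t},\qquad t\ge1.\label{eq:touch}
\end{align}
First, let $\tau<s<T$. Follow the minimizers in \eqref{eq:f} backwards from $s$ until a class in $[0,\tau]$ is reached. This gives a sequence $\mathbf t$ with $t_m=s$ and
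\begin{align*}
M_s=f_{\tau+1}(x_{t_1+1})-g(\mathbf t).
\end{align*}
We have $f_{\tau+1}(x_{t_1+1})\ge M_\tau+\abs{x_\tau}-3R$ by \eqref{eq:touch}, and $g(\mathbf t)\le W+2R$ by \eqref{eq:cuts}. Thus,
\begin{align*}
M_s+\abs{x_s-x_\tau}\ge M_\tau+2\abs{x_\tau}-W-6R>M_\tau.
\end{align*}
Next, let $1\le s<\tau$. Since $\abs{x_\tau}>R$, the sample $x_\tau$ is not between its two neighbors. Therefore,
\begin{align*}
M_\tau&\le M_{\tau-1}+\abs{x_{\tau+1}-x_{\tau-1}}-\abs{x_{\tau+1}-x_\tau}\\
&<M_{\tau-1}+\abs{x_\tau-x_{\tau-1}}\\
&=f_\tau(x_\tau)\le M_s+\abs{x_s-x_\tau}.\qedhere
\end{align*}
\end{proof}
\end{lemma}

\subsection{Gain Rate for Arbitrary Noise}
Let $0<u<\infty$. By Lemma~\ref{lem:basic}(a), $\E W_k^u(n)$ is superadditive in $n$ and $\E W_k^u(n)+2ku$ is subadditive. Hence, the rate $\gamma_k(u)=\lim_n\E W_k^u(n)/n$ exists, and
\begin{align}
n\gamma_k(u)-2ku\le\E W_k^u(n)\le n\gamma_k(u).\label{eq:mean}
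\end{align}
We write $\Delta_k(u)=\gamma_k(u)-\gamma_{k-1}(u)\in[0,2u]$ for the rate added by the $k$th channel. For $v\le u$, parts (b) and (c) give
\begin{align}
0\le\E W_k^u(n)-\E W_k^v(n)\le8n(u-v)G(v).\label{eq:lip}
\end{align}
In particular, $\gamma_k$ is nondecreasing and Lipschitz.

The Efron--Stein inequality \cite{steele} states that a square-integrable function $Y$ of independent variables satisfies $\Var Y\le\frac12\sum_i\E(Y-Y_i)^2$, where $Y_i$ is obtained by resampling the $i$th variable. With Lemma~\ref{lem:basic}(b), it gives
\begin{align}
\Var W_k^u(n)&\le64n\,\E\min\{x_1^2,u^2\}\nonumber\\
&=128n\int_0^usG(s)\,ds.\label{eq:var}
\end{align}

We first bound from below what a single scale contributes.

\begin{lemma}\label{lem:scale}
Let $k\ge2$, $K=200k$ and $z=uG(Ku)/2$. Then,
\begin{align}
\gamma_k(Ku)-\gamma_k(u)&\ge\frac{z^2}{\max\{\Delta_k(u),z\}},\label{eq:step}\\
\sigma(K^2u)^2-\sigma(Ku)^2&\le16K^4z^2,\label{eq:sigstep}
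\end{align}
where the fraction is read as $0$ if $z=0$.
\begin{proof}
Inequality \eqref{eq:sigstep} follows from \eqref{eq:sigma} and $q\le G^2$. For \eqref{eq:step}, assume $z>0$. Reflecting the noise if necessary, we have $p=\Prob(x_1>Ku)\ge z/u$. Let
\begin{align*}
m=\big\lceil u/\max\{\Delta_k(u),up\}\big\rceil,
\end{align*}
so that $mp\le2$ and $m\Delta_k(u)\le3u$.

Consider the block $B=[1,4m]$. For odd $i<2m$ and even $j>2m$ in $B$, define
\begin{align*}
\cE_{ij}=\{x_i,x_j>Ku\text{ and }x_{i+1},x_{j-1}<0\}.
\end{align*}
Each of these $m^2$ events has probability $p^2/4$. Their union $\cE$ satisfies
\begin{align}
\Prob(\cE)=\big(1-(1-p/2)^m\big)^2\ge\frac{m^2p^2}{16}=\frac14\sum_{i,j}\Prob(\cE_{ij}).\label{eq:union}
\end{align}
Let $Y=W_k^u(B)-W_{k-1}^u(B)\ge0$. By \eqref{eq:mean}, $\E Y\le(12+2k)u$. Changing four samples changes $Y$ by at most $128u$, so $\E[Y\mid\cE_{ij}]\le(140+2k)u$. By \eqref{eq:union},
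\begin{align}
\E[Y\mathbf 1_{\cE}]\le(560+8k)u\,\Prob(\cE).\label{eq:Y}
\end{align}

On $\cE_{ij}$, we have $w(i,i+1)=w(j-1,j)=0$. Adding $(i,j)$ to a $(k-1)$-system on $[i+1,j-1]$ shows that
\begin{align*}
W_k^{Ku}([i,j])\ge2Ku+W_{k-1}^{Ku}([i+1,j-1]).
\end{align*}
Cutting $B$ on both sides of $i$ and of $j$ loses at most $8ku$ from $W_{k-1}^u(B)$. Hence, Lemma~\ref{lem:basic}(a),(c) give, on $\cE$,
\begin{align*}
W_k^{Ku}(B)&\ge2Ku+W_{k-1}^u(B)-8ku\\
&=W_k^u(B)+(2K-8k)u-Y.
\end{align*}

Now tile a long interval with translates of $B$, and cut it at the ends of the blocks on which the translate of $\cE$ occurs. Use superadditivity at level $Ku$, the last inequality on these blocks, and Lemma~\ref{lem:basic}(c) on the other pieces. Rejoining the pieces at level $u$ costs at most $4ku$ per selected block. Taking expectations with \eqref{eq:Y} and letting the number of blocks grow,
\begin{align*}
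4m\big(\gamma_k(Ku)-\gamma_k(u)\big)\ge(2K-20k-560)u\,\Prob(\cE).
\end{align*}
Since $2K-20k-560\ge200$, \eqref{eq:union} yields
\begin{align*}
\gamma_k(Ku)-\gamma_k(u)\ge ump^2\ge\frac{(up)^2}{\max\{\Delta_k(u),up\}}.
\end{align*}
The right side is increasing in $up\ge z$, which proves \eqref{eq:step}.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:rate}
There is a universal constant $\kappa>0$ such that, for all $u>0$ and $k\ge2$,
\begin{align*}
\kappa\,\sigma(u)\le\gamma_k(u)\le\sqrt{2(k-1)}\,\sigma(u).
\end{align*}
\begin{proof}
For the upper bound, we charge each link for the time it occupies, as is also done in \cite{klnp}. A $k$-system on $[1,n]$ satisfies $\sum(j-i-1)\le(k-1)n$. Hence, for $\lambda>0$,
\begin{align*}
W_k^u(n)\le{}&\lambda(k-1)n\\
&+\sum_{j\ge i+2}\big(w^u(i,j)-\lambda(j-i-1)\big)_+,
\end{align*}
where the sum is over pairs in $[1,n]$. We have $\sum_{d\ge1}(y-\lambda d)_+\le y^2/(2\lambda)$ for $y\ge0$. Also, $\Prob(w(i,j)>2s)=q(s)$, so $\E[w^u(i,j)^2]=\sigma(u)^2$. Thus, $\gamma_k(u)\le\lambda(k-1)+\sigma(u)^2/(2\lambda)$, and we minimize over $\lambda$.

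For the lower bound, it suffices to take $k=2$, so that $\Delta_2=\gamma_2$ and $K=400$. Whichever term attains the maximum in \eqref{eq:step}, we get $\gamma_2(Ku)^2-\gamma_2(u)^2\ge z^2$. By \eqref{eq:sigstep},
\begin{align*}
\gamma_2(Ku)^2-\gamma_2(u)^2\ge\frac{\sigma(K^2u)^2-\sigma(Ku)^2}{16K^4}.
\end{align*}
Applying this at $u/K^2,u/K^3,\ldots$ and summing gives $\gamma_2(u)\ge\gamma_2(u/K)\ge\sigma(u)/(4K^2)$.
\end{proof}
\end{theorem}

\subsection{Gain Rate for Critical Noise}
In this subsection, the noise is critical, $k$ is fixed and $u\to\infty$. We first show that the gain is nearly deterministic on the time scale $\ell(u)$.

\begin{lemma}\label{lem:lln}
For fixed $a>0$ and $0<\eta\le1$, we have $\ell(u)G(\eta u)\to0$ and
\begin{align*}
\max_{0\le n\le a\ell(u)}\E\big|W_k^u(n)-n\gamma_k(u)\big|=o(u).
\end{align*}
\begin{proof}
Criticality gives $\ell(u)G(u)\to0$, and the first claim follows from \eqref{eq:ell}. It also gives $\int_0^usG(s)\,ds=o(u\sigma(u))$, so the variance in \eqref{eq:var} is $o(u^2)$ for $n\le a\ell(u)$. Applying \eqref{eq:mean} at level $\eta u$, and \eqref{eq:lip} to both the means and the rates, we obtain
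\begin{align*}
\big|\E W_k^u(n)-n\gamma_k(u)\big|\le2k\eta u+16nuG(\eta u).
\end{align*}
The last term is $o(u)$, and $\eta$ can be taken arbitrarily small.
\end{proof}
\end{lemma}

A link between two clipped peaks earns $2u$. It also occupies one channel, which costs about $\Delta_k(u)$ per sample. The proof of the next lemma shows that such a link is typically used exactly when its length is below $2u/\Delta_k(u)$.

\begin{lemma}\label{lem:ode}
Fix $k\ge2$, $\delta>0$ and $0<\epsilon<1/2$. There is a $u_0$ such that, for almost every $u>u_0$ with $\Delta_k(u)>\delta\sigma(u)$,
\begin{align*}
\left|\gamma_k'(u)-\frac{\sigma(u)\sigma'(u)}{\Delta_k(u)}\right|\le2\epsilon\,\frac{\sigma(u)\sigma'(u)}{\Delta_k(u)}.
\end{align*}
\begin{proof}
Let $U$ be the open set where $\Delta_k>\delta\sigma$. For $u\in U$, put
\begin{align*}
d=2u/\Delta_k(u),\qquad m=\lceil(2k+1)d\rceil.
\end{align*}
By Theorem~\ref{thm:rate}, $\ell(u)/\sqrt{2k}\le d\le\ell(u)/\delta$. Let $\cA$ be the first optimal $k$-system on $[1,N]$ at level $u$, in some fixed enumeration. Call $(i,j)$ high if $w(i,j)>2u$. This event has probability $q(u)>0$ and depends only on $x_i,x_j$. Define
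\begin{align*}
P_{ij}=\Prob\big((i,j)\in\cA\mid(i,j)\text{ is high}\big).
\end{align*}
All $o(\cdot)$ terms below are for $u\to\infty$ in $U$, uniformly in $N,i,j$.

We use the following exchange on an interval $B$. Delete from $\cA$ all links whose spans meet $B$, and insert any $k$-system on $B$. The result is a $k$-system, so the inserted weight is at most the deleted weight.

\emph{Step 1: long links.} Call an interval $B$ of $m$ samples weak if $W_k^u(B)-W_{k-1}^u(B)\le4ku$. Since $m\Delta_k(u)\ge(4k+2)u$, Lemma~\ref{lem:lln} shows that this has probability $\beta=o(1)$.

Suppose that a link of $\cA$ passes over all of $B$. Then, the links inside $B$ form a $(k-1)$-system, and at most $2k$ other links have spans that meet $B$. The exchange on $B$ shows that $B$ is weak. Disjoint intervals are independent, so
\begin{align}
P_{ij}\le\beta^{\lfloor(j-i-1)/m\rfloor}.\label{eq:long}
\end{align}

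\emph{Step 2: short links.} Let $m<i\le N-2m$ and $i<j\le i+m$. Put $J=[i+1,j-1]$, $Y=W_k^u(J)-W_{k-1}^u(J)$ and $\eta=2\epsilon/(4k+5)$. Consider these conditions:
\begin{itemize}
\item neither $[i-m,i-1]$ nor $[j+1,j+m]$ is weak;
\item $\abs{x_t}\le\eta u$ for all $t\in[i-m,j+m]\setminus\{i,j\}$;
\item $\abs{Y-(j-i)\Delta_k(u)}\le\eta u$.
\end{itemize}
They do not involve $x_i,x_j$. By Step 1 and Lemma~\ref{lem:lln}, they hold with probability $1-o(1)$. Assume that they hold and that $(i,j)$ is high.

Take a link of $\cA$, other than $(i,j)$, whose span meets $[i,j]$ but is not contained in $J$. Its span contains $i$ or $j$, so there are at most $2(k+1)$ such links. By the first condition and Step 1, its ends lie in $[i-m,j+m]$. By the second condition, its weight is at most $2\eta u$. These links therefore weigh at most $4(k+1)\eta u$ in total.

We now apply the exchange on $[i,j]$. If $(i,j)\in\cA$, the links inside $J$ form a $(k-1)$-system. Inserting an optimal $k$-system on $J$ gives
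\begin{align*}
Y\le2u+4(k+1)\eta u.
\end{align*}
If $(i,j)\notin\cA$, inserting $(i,j)$ and an optimal $(k-1)$-system on $J$ gives
\begin{align*}
Y\ge2u-4(k+1)\eta u.
\end{align*}
By the third condition, $P_{ij}=1-o(1)$ if $j-i<(1-\epsilon)d$, and $P_{ij}=o(1)$ if $j-i>(1+\epsilon)d$.

By \eqref{eq:long}, the sum of $P_{ij}$ over $j>i+m$ is at most $m\beta/(1-\beta)=o(d)$. Since $d\to\infty$, there is a $u_0$ such that
\begin{align}
\Big|\sum_{j>i}P_{ij}-1-d\Big|\le2\epsilon d\label{eq:count}
\end{align}
for $u>u_0$ in $U$ and $m<i\le N-2m$. For the remaining values of $i$, of which there are at most $3m$, \eqref{eq:long} bounds the sum by $2m$ once $\beta\le1/2$.

\emph{Step 3: differentiation.} For fixed samples, $W_k^u(N)$ is the maximum of finitely many continuous piecewise linear functions of $u$. Outside a finite set, its derivative is that of any maximizer. This is twice the number of high links in $\cA$ minus twice the number of high pairs $(t,t+1)$. By Fubini's theorem, for $[v_1,v_2]\subset U\cap(u_0,\infty)$,
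\begin{multline*}
\E W_k^{v_2}(N)-\E W_k^{v_1}(N)\\
=\int_{v_1}^{v_2}2q(u)\Big(\sum_{i<j}P_{ij}-(N-1)\Big)\,du.
\end{multline*}
Divide by $N$ and let $N\to\infty$, noting that $m$ is bounded on $[v_1,v_2]$. By \eqref{eq:sigma}, $2q(u)\,d=\sigma(u)\sigma'(u)/\Delta_k(u)$. Hence, \eqref{eq:count} shows that $\gamma_k(v_2)-\gamma_k(v_1)$ lies between $1-2\epsilon$ and $1+2\epsilon$ times $\int_{v_1}^{v_2}\sigma\sigma'/\Delta_k$. The integrand is continuous and $\gamma_k$ is Lipschitz, so the claim follows.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:sharp}
Define $c_1=0$ and
\begin{align}
c_k=\tfrac12\Big(c_{k-1}+\sqrt{c_{k-1}^2+4}\Big),\qquad k\ge2.\label{eq:ck}
\end{align}
For critical noise and every fixed $k$, we have $\gamma_k(u)/\sigma(u)\to c_k$. Moreover, if $u_T$ solves $\ell(u_T)=T$, then
\begin{align}
\frac{L_1(T)-L_k(T)}{2u_T}\to c_k\quad\text{in probability}.\label{eq:gain}
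\end{align}
\begin{proof}
We prove the first claim by induction. It is trivial for $k=1$, so assume it for $k-1$.

We first rule out $\Delta_k=o(\sigma)$. Suppose that this holds, and apply Lemma~\ref{lem:scale} at $u=K^j$. By criticality, $\max\{\Delta_k(u),z\}=o(\sigma(u))$. Hence, \eqref{eq:step} and \eqref{eq:sigstep} give
\begin{align*}
\sigma(K^{j+2})-\sigma(K^{j+1})&\le8K^4z^2/\sigma(K^j)\\
&=o\big(\gamma_k(K^{j+1})-\gamma_k(K^j)\big).
\end{align*}
Summation yields $\sigma(K^{j+2})\le O(1)+o(\gamma_k(K^{j+1}))$. This contradicts Theorem~\ref{thm:rate}, because $\sigma\to\infty$.

Thus, the bounded and locally Lipschitz function $r=\gamma_k/\sigma$ has $\limsup r>c_{k-1}$. Choose $\delta>0$ with
\begin{align*}
c_{k-1}+3\delta<\min\{c_k,\limsup r\}.
\end{align*}
For large $u$ with $r(u)\ge c_{k-1}+2\delta$, the induction hypothesis gives $\Delta_k(u)>\delta\sigma(u)$. By Lemma~\ref{lem:ode}, almost everywhere on this set,
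\begin{align}
r'=\frac{\sigma'}{\sigma}\left(\frac1{r-c_{k-1}}-r+o(1)\right).\label{eq:flow}
\end{align}
The function $1/(r-c_{k-1})-r$ is strictly decreasing for $r>c_{k-1}$ and vanishes at $c_k$. Therefore, for large $u$, the function $r$ cannot cross $[c_{k-1}+2\delta,c_{k-1}+3\delta]$ downwards. It is above this interval at arbitrarily large $u$, so \eqref{eq:flow} holds for almost all large $u$.

For any $\eta>0$ and all large $u$, \eqref{eq:flow} moves $r$ towards $c_k$ at a rate of at least a positive constant times $\sigma'/\sigma$ whenever $\abs{r-c_k}\ge\eta$. Since $\int^\infty\sigma'/\sigma=\infty$, we obtain $r\to c_k$.

Finally, Lemma~\ref{lem:lln} gives $TG(\eta u_T)\to0$ for every $\eta>0$. Hence, $\max_{t\le T}\abs{x_t}/u_T\to0$ in probability, and clipping at $u_T$ changes no sample with probability tending to one. By \eqref{eq:pad} and Lemma~\ref{lem:lln},
\begin{align*}
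\frac{L_1(T)-L_k(T)-T\gamma_k(u_T)}{u_T}\to0
\end{align*}
in probability. Since $T\sigma(u_T)=2u_T$, this proves \eqref{eq:gain}.
\end{proof}
\end{theorem}

The first constants are $c_2=1$ and $c_3=(1+\sqrt5)/2$. Since $c_k^2-c_{k-1}^2=2-c_k^{-2}$, we have $c_k\sim\sqrt{2k}$. The upper constant in Theorem~\ref{thm:rate} is therefore asymptotically optimal in $k$.

\section{Complexity Analysis}\label{sec:analysis}
We now count the survivors by their age $n=T-\tau$. Condition on $x_{T-n}$ and put $u=\abs{x_{T-n}}$. By Lemma~\ref{lem:survive}(a) and Lemma~\ref{lem:basic}(a),(c), survival requires a clipped gain of at most $2u$ on every subinterval of $[T-n+1,T]$. Hence, for any integer $m\ge1$,
\begin{align}
\Prob(\text{survival}\mid x_{T-n})\le\Prob\big(W_2^u(m)\le2u\big)^{\lfloor n/m\rfloor}.\label{eq:live}
\end{align}
By Lemma~\ref{lem:survive}(b), for $0<\eta<1/3$,
\begin{multline}
\Prob(\text{elimination}\mid x_{T-n})\le(n+1)G(\eta u)\\
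+\Prob\big(W_2^u(n)\ge(2-6\eta)u\big).\label{eq:die}
\end{multline}
On the right sides, $u$ is a fixed number. Since all samples have the same distribution, we can sum these bounds over $n$ and then average over $u=\abs{x_1}$.

\subsection{Arbitrary i.i.d. Noise}
\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every continuous distribution and every $T\ge2$,
\begin{align*}
H_T/120\le\E S_T\le C\,H_T.
\end{align*}
\begin{proof}
Let $m=\lceil a\ell(u)\rceil$ with $a\ge1$, and put $b=m\sigma(u)/u\ge2a$. By \eqref{eq:mean} and Theorem~\ref{thm:rate}, $\E W_2^u(m)\ge(\kappa b-4)u$. By \eqref{eq:ell}, $sG(s)\le\sigma(u)$ for $s\le u$, so \eqref{eq:var} gives $\Var W_2^u(m)\le128bu^2$. For a large enough universal $a$, Chebyshev's inequality yields
\begin{align*}
\Prob\big(W_2^u(m)\le2u\big)\le\frac{128b}{(\kappa b-6)^2}\le\frac12.
\end{align*}
The bounds \eqref{eq:live} for $1\le n<T$ then sum to at most
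\begin{align}
\min\{T,2m\}\le4a\min\{T,\ell(u)\}.\label{eq:sumlive}
\end{align}
Averaging over $u$ proves the upper bound.

For the lower bound, take $\eta=1/6$ in \eqref{eq:die}. By \eqref{eq:ell}, the first term is at most $12\sqrt2\,n/\ell(u)$. By Markov's inequality, \eqref{eq:mean} and Theorem~\ref{thm:rate}, the second is at most $2\sqrt2\,n/\ell(u)$. The survival probability is thus at least $1/2$ for $n\le\ell(u)/40$. Hence,
\begin{align*}
2\E S_T\ge\E\min\big\{T-1,\lfloor\ell(\abs{x_1})/40\rfloor\big\}\ge\frac{H_T}{40}-1.
\end{align*}
Adding $\E S_T\ge1$ completes the proof.
\end{proof}
\end{theorem}

\subsection{Noise with Finite Mean}
\begin{corollary}\label{cor:mean}
The sequence $\E S_T$ is bounded if and only if $\E\abs{x_1}<\infty$. If $\mu$ is a median of $\abs{x_1}$, then
\begin{align*}
\E S_T\le2\sqrt2\,C\big(1+\E\abs{x_1}/\mu\big).
\end{align*}
\begin{proof}
By \eqref{eq:ell}, $\ell(\mu)\le2\sqrt2$ and $\ell(u)\le\ell(\mu)\max\{1,u/\mu\}$. The stated bound follows from Theorem~\ref{thm:main}.

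Conversely, suppose that $\E S_T$ is bounded. Then, $\E\ell(\abs{x_1})<\infty$ by Theorem~\ref{thm:main}. Let $\xi_t=\min\{\abs{x_t},u\}$. Since $\sigma(u)^2=\E[w^u(1,2)^2]\le4\E[\xi_1\xi_2]$, we have
\begin{align*}
1\le\frac{2\E\xi_1}{\sigma(u)}\le\E\left[\ell(\abs{x_1})\frac{\sigma(\xi_1)}{\sigma(u)}\right].
\end{align*}
If $\sigma$ were unbounded, the right side would tend to $0$ by dominated convergence. Thus, $\sigma$ is bounded, and $2\E\abs{x_1}=\E[\ell(\abs{x_1})\sigma(\abs{x_1})]$ is finite.
\end{proof}
\end{corollary}

With its full elimination rule, the algorithm of \cite{gg} therefore runs in $O(T)$ expected time on uniform, Gaussian and all other integrable continuous noise.

\subsection{Critical Noise}
For critical noise, the formula \eqref{eq:H} is asymptotically exact.

\begin{theorem}\label{thm:critical}
For critical noise, $\E\abs{S_T/H_T-1}\to0$ as $T\to\infty$.
\begin{proof}
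Since $\sigma$ is unbounded, the proof of Corollary~\ref{cor:mean} shows that $H_T\to\infty$. Let
\begin{align*}
Z_T=\sum_{n=1}^{T-1}\mathbf 1\{\ell(\abs{x_{T-n}})>n\}.
\end{align*}
The indicators are independent and $\abs{\E Z_T-H_T}\le1$. Hence, $Z_T/H_T\to1$ in mean square. It remains to bound the expected number of ages $n$ at which the $n$th indicator disagrees with the survival of class $T-n$.

Fix $0<\epsilon<1/2$. Take $m=\lceil(1+\epsilon)\ell(u)\rceil$ in \eqref{eq:live} and $\eta=\epsilon/6$ in \eqref{eq:die}. Theorem~\ref{thm:sharp} gives $\ell(u)\gamma_2(u)\sim2u$. By Lemma~\ref{lem:lln}, there is a function $\beta(u)\to0$ such that the conditional probability of disagreement is at most
\begin{align*}
\begin{cases}
\beta(u),&n\le(1-\epsilon)\ell(u),\\
\beta(u)^{\lfloor n/m\rfloor},&n\ge m.
\end{cases}
\end{align*}
For large $u$, these bounds sum over $n<T$ to at most $\epsilon\min\{T,\ell(u)\}$. There are at most $2\epsilon\ell(u)+1$ other ages, and they occur only if $T>\ell(u)/2$. Thus, for $u$ above some $u_0$ that does not depend on $T$, the total is at most $5\epsilon\min\{T,\ell(u)\}+1$. For $u\le u_0$, the total is $O(\ell(u_0))$ by \eqref{eq:sumlive}. Averaging over $u$,
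\begin{align*}
\limsup_{T\to\infty}\E\abs{S_T-Z_T}/H_T\le5\epsilon,
\end{align*}
and $\epsilon$ is arbitrary.
\end{proof}
\end{theorem}

\subsection{Cauchy-Type Noise}
\begin{corollary}
Suppose that $u\Prob(x_1>u)\to a_+$ and $u\Prob(x_1<-u)\to a_-$, where $0<b=(a_+^2+a_-^2)^{1/2}<\infty$. Then,
\begin{align*}
\frac{S_T}{\sqrt{\log T}}&\to\frac{\sqrt2\,(a_++a_-)}{b}&&\text{in mean},\\
\frac{L_1(T)-L_k(T)}{T\sqrt{\log T}}&\to2\sqrt2\,b\,c_k&&\text{in probability}.
\end{align*}
For standard Cauchy noise, the limits are $2$ and $4c_k/\pi$.
\begin{proof}
By \eqref{eq:sigma}, $\sigma(u)^2\sim8b^2\log u$. The noise is thus critical, and $\ell(u)\sim u/(b\sqrt{2\log u})$. Inverting gives $u_n\sim bn\sqrt{2\log n}$, so
\begin{align*}
H_T\sim\sum_{n=2}^T\frac{a_++a_-}{bn\sqrt{2\log n}}\sim\frac{\sqrt2\,(a_++a_-)}{b}\sqrt{\log T}.
\end{align*}
The claims follow from Theorems~\ref{thm:critical} and~\ref{thm:sharp}. The standard Cauchy distribution has $a_+=a_-=1/\pi$.
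\end{proof}
\end{corollary}

\subsection{Heavier Tails}
Below the Cauchy exponent, the logarithmic bound of \cite{gg} has the right order.

\begin{corollary}
If $G(u)=\Theta(u^{-\alpha})$ with $0<\alpha<1$, then $\E S_T=\Theta(\log T)$.
\begin{proof}
Since $G^2/2\le q\le G^2$, we have $\sigma(u)=\Theta(u^{1-\alpha})$ and $\ell(u)=\Theta(u^\alpha)$. Hence, $\Prob(\ell(\abs{x_1})>n)=\Theta(1/n)$ and $H_T=\Theta(\log T)$. Theorem~\ref{thm:main} gives the claim.
\end{proof}
\end{corollary}

\section{Conclusion}\label{sec:conclusion}
In this paper, we counted the classes that survive optimal elimination under continuous i.i.d. noise. A class dies roughly when the gain from splitting the later samples pays for a round trip from its peak. This leads to the formula \eqref{eq:H}, which is bounded for integrable noise, is asymptotic to $2\sqrt{\log T}$ for Cauchy noise, and has order $\log T$ for heavier power tails. For all critical noise, the gains of different numbers of channels are asymptotically in the fixed proportions \eqref{eq:ck}. The survival criterion of Lemma~\ref{lem:survive} is deterministic, but our estimates of the gain use independence, and they do not cover the random walk models of \cite{gg}.

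\end{document}
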